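# Offline Neural Contextual Bandits at the Dimension of the Target Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen-Tang, Gupta, Nguyen and Venkatesh (2022) state a sub-optimality bound of $\tilde O(\kappa\sqrt{\tilde d/n})$ for offline contextual bandits with wide ReLU networks. Here $\kappa$ measures how well an adaptive behaviour policy covers the target policy, and $\tilde d$ is the effective dimension of the inputs of all actions. We give an algorithm that learns at the rate of kernel regression from $n/\kappa$ independent samples of the target policy. Up to logarithms, its sub-optimality is $\inf_\tau\{S\sqrt\tau+R\sqrt{\kappa d_\pi(\tau)/n}\}$, where $S$ bounds the norm of the reward, $R$ is the noise level, and $d_\pi$ is the effective dimension of the target policy alone. The algorithm knows neither $\kappa$ nor the behaviour policy, and it tolerates misspecification. The rate is $\tilde O((\kappa/n)^{1/4})$ in every dimension, and $\tilde O((\kappa/n)^{(s+1)/(4s+2)})$ when the inputs chosen by the target policy lie in an $s$-dimensional set. Both rates are minimax optimal up to logarithms. We also show that some dependence on the reward is necessary, so the earlier theorem does not hold as stated.

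## 1 Introduction

In offline policy learning (OPL), a learner must find a good policy from a fixed log of contexts, actions and rewards. Nguyen-Tang et al. (2022) study this problem for neural networks trained by stochastic gradient descent (SGD), and they allow each logged action to depend on the earlier data. Their Theorem 4.1 states that their algorithm, NeuraLCB, has sub-optimality $\tilde O(\kappa\sqrt{\tilde d/n})$. Later work gives $\tilde O(\kappa\tilde d/\sqrt n)$ under a norm condition on the reward (Nguyen-Tang & Arora, 2023a). For general function classes, it gives $\sqrt{\kappa/n}$ times the square root of a metric entropy (Nguyen-Tang & Arora, 2023b; 2024).

Each of these bounds pays for learning the reward of actions that the target policy never takes. Three obstacles stand in the way of removing this cost.

**Distributional shift.** A common argument bounds the regression error under the behaviour policy and multiplies it by $\sqrt\kappa$. The result inherits the complexity of the whole log. In a nonparametric model it also has the wrong power of $\kappa$, because multiplying the error by $\sqrt\kappa$ costs more than dividing the sample size by $\kappa$.

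**Adaptive data.** Confidence intervals at individual inputs avoid a global error bound. With adaptively chosen actions, however, the usual intervals are wider by a factor of about $\sqrt{\tilde d}$. For least squares such a factor cannot be removed in general (Lattimore, 2023).

**Bias.** A pointwise penalty guards against the worst regularization bias at each input separately. This multiplies the bias by the square root of the effective dimension, and the resulting rate is suboptimal even for independent data.

We overcome all three obstacles and make the following contributions.

- First, we give an algorithm that trains the network by averaged SGD in reverse time order. It is pessimistic about the noise at each input, and pessimistic about the bias only on average over contexts.
- Second, we prove a bound that involves only the effective dimension of the target policy, at sample size $n/\kappa$ (Theorem 4.1). It implies $\tilde O(\sqrt{\kappa\tilde d/n})$ and can be polynomially smaller in both $n$ and $\kappa$. It needs no lower bound on the eigenvalues of a kernel matrix.
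- Third, we prove matching lower bounds (Theorem 4.2). The same construction shows that no algorithm attains the guarantee claimed for NeuraLCB over all bounded rewards (Proposition 4.1).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A^2=v^\top Av$. An unmarked norm is the Euclidean, Hilbert or operator norm. The order $\preceq$ is the positive semidefinite order, for matrices and for kernels. The letters $C,c$ denote positive absolute constants, and subscripts show any dependence on parameters. The notation $\tilde O$ hides logarithmic factors.

## 2 Background

### 2.1 Stochastic Contextual Bandits

A context $x=(x_a)_{a\in[K]}$ consists of one unit vector in $\mathbb R^d$ for each action. We call these vectors *inputs*. The data $\mathcal D_n=\{(x_t,a_t,r_t)\}_{t=1}^n$ are generated as follows. The context $x_t$ has law $\rho$ and is independent of $\mathcal D_{t-1}$. An unknown behaviour policy draws $a_t\sim\mu(\cdot\mid\mathcal D_{t-1},x_t)$. The reward is
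$$r_t=h(u_t)+\xi_t,\qquad u_t:=x_{t,a_t}.$$
The unknown function $h$ takes values in $[0,1]$, and $\xi_t$ is $R$-subgaussian given $(\mathcal D_{t-1},x_t,a_t)$.

For a policy $\pi$, let $v^\pi(x)=\sum_a\pi(a\mid x)h(x_a)$. We compare a learned policy $\hat\pi$ with a fixed *target policy* $\pi$ through
$$\operatorname{SubOpt}_\pi(\hat\pi)=\mathbb E_{x\sim\rho}\big[v^\pi(x)-v^{\hat\pi}(x)\big].$$
The learner does not know $\pi$. When $\pi$ is optimal, we omit the subscript.

### 2.2 Overparameterized Neural Networks

We use the architecture of Nguyen-Tang et al. (2022), with depth $L\ge2$, width $m$, $p$ weights and ReLU activation $\sigma$:
$$f_W(u)=\sqrt m\,W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1u)\big).$$
The entries of $W^{(0)}$ are independent $N(0,2/m)$ variables, independent of the data. In place of a mirrored initialization, we subtract the initial output. For $\theta\in\mathbb R^p$, put
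$$F_\theta(u)=\frac{f_{W^{(0)}+\theta/\sqrt m}(u)-f_{W^{(0)}}(u)}{\sqrt L},\qquad \phi(u)=\frac{\nabla F_0(u)}{\max\{1,\|\nabla F_0(u)\|\}},$$
where gradients are taken in $\theta$. Write $\phi_t=\phi(u_t)$.

## 3 Algorithm

We take $n=2T\ge2$, discarding one sample if necessary. The parameters $S$ and $\epsilon$ describe the reward and are defined in Assumption 4.2.

---

**Algorithm 1: Reverse NeuraLCB**

**Input:** $\mathcal D_n$ and $S,\epsilon,R,\delta$. Set
$$\ell=\log\frac{7nK}{\delta},\qquad \mathcal G=\{2^{-j}/\ell:\ j=0,\dots,\lceil\log_2n\rceil\},$$
$$U^2=2n\epsilon^2+5S^2\ell,\qquad B^2=S^2+U^2/\ell .$$

1. **Train backwards.** For each step size $\eta\in\mathcal G$, start from $\theta_{T+1}=0$. For $t=T,\dots,1$, set
$$\theta_t=\theta_{t+1}-\eta\big(F_{\theta_{t+1}}(u_t)-r_t\big)\nabla F_{\theta_{t+1}}(u_t).$$
Let $\hat h_\eta=\frac1T\sum_{t=1}^TF_{\theta_t}$.

2. **Compute weights forwards.** For $\eta\in\mathcal G$ and $v\in\mathbb R^p$, start from $z_0=0$. For $t=1,\dots,T$, set
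$$y_t=z_{t-1}+v/T,\qquad w_t=\eta\langle y_t,\phi_t\rangle,\qquad z_t=y_t-w_t\phi_t. \tag{1}$$
Put $w_\eta[v]=(w_t)_{t\le T}$, $z_\eta[v]=z_T$ and $\psi_\eta[v]=(Sz_\eta[v],\,Uw_\eta[v])\in\mathbb R^{p+T}$. For an input $u$, abbreviate $w_\eta(u)=w_\eta[\phi(u)]$ and $\psi_\eta(u)=\psi_\eta[\phi(u)]$. Define
$$b_\eta(u)=R\sqrt{6\ell\,\big(\|w_\eta(u)\|^2+1/n\big)}.$$

3. **Learn a pessimistic bias correction.** Start from $\omega_1=0\in\mathbb R^{p+T}$. For $i=1,\dots,T$:
   - For a context $x$, let $(\hat a,\hat\eta)\in[K]\times\mathcal G$ maximize the following score, with a fixed rule for ties:
   $$\hat h_\eta(x_a)+\langle\omega_i,\psi_\eta(x_a)\rangle-b_\eta(x_a).$$
   Define $\hat\pi_i(x)=\hat a$ and $\Psi_i(x)=\psi_{\hat\eta}(x_{\hat a})$.
   - Let $\omega_{i+1}$ be the projection of $\omega_i-\Psi_i(x_{T+i})/(B\sqrt T)$ onto $\{\omega:\|\omega\|\le2\}$.

**Output:** the uniform mixture $\hat\pi$ of $\hat\pi_1,\dots,\hat\pi_T$.

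---

For a wide network, $\hat h_\eta(u)$ is close to $\sum_tw_tr_t$, with the weights given by (1) for $v=\phi(u)$. Because training runs backwards, $w_t$ depends only on $u_1,\dots,u_t$. The noise in a prediction is therefore a scalar martingale, and the penalty $b_\eta$ needs no dimension factor.

The bias at every input is a linear function of $\psi_\eta(u)$, with one unknown coefficient vector shared by all inputs. Step 3 searches for a pessimistic value of this vector, using only the contexts in the second half of the log. Maximizing over $\eta$ selects the amount of regularization.

The functions in steps 2 and 3 are evaluated on demand. Training takes $O(n^2Kp\log n)$ operations, and one decision takes $O(nKp\log n)$. Unlike NeuraLCB, the algorithm forms no $p\times p$ matrix.

## 4 Generalization Analysis

We begin with the neural tangent kernel (NTK). In formulas for this kernel, $\pi$ denotes the usual constant.

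**Definition 4.1** (Jacot et al., 2018; Arora et al., 2019). For unit vectors $u,u'$, let $\Sigma^{(1)}=\Theta^{(1)}=\langle u,u'\rangle$, let $\alpha_l=\arccos\Sigma^{(l)}$, and set
$$\Sigma^{(l+1)}=\frac{\sin\alpha_l+(\pi-\alpha_l)\cos\alpha_l}{\pi},\qquad \Theta^{(l+1)}=\Big(1-\frac{\alpha_l}{\pi}\Big)\Theta^{(l)}+\Sigma^{(l+1)}.$$
The normalized NTK is $k=\Theta^{(L)}/L$, so that $k(u,u)=1$. Its reproducing kernel Hilbert space is $\mathcal H$, with feature map $\varphi(u)=k(u,\cdot)$.

Our coverage assumption is the empirical single-policy concentration condition of Nguyen-Tang et al. (2022), stated for an arbitrary target.

**Assumption 4.1.** Almost surely, $\pi(a\mid x_t)\le\kappa\,\mu(a\mid\mathcal D_{t-1},x_t)$ for all $t\in[n]$ and $a\in[K]$.

Remark A.1 treats the case where this inequality holds only on the realized log. The second assumption measures the complexity of the reward.

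**Assumption 4.2.** For given $S\ge1$ and $\epsilon\ge0$, some $g\in\mathcal H$ satisfies $\|g\|\le S$ and $\mathbb E_{x\sim\rho}\max_a\big(h(x_a)-g(x_a)\big)^2\le\epsilon^2$.

Every reward satisfies this for some pair $(S,\epsilon)$. The case $\epsilon=0$ is the usual norm bound.

Let $\nu$ be the law of $x_a$ when $x\sim\rho$ and $a\sim\pi(\cdot\mid x)$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\mathbb E_{u\sim\nu}[\varphi(u)\otimes\varphi(u)]$, which sum to one. The *effective dimension of the target policy* is
$$d_\pi(\tau)=\sum_j\frac{\gamma_j}{\gamma_j+\tau}.$$
This is the effective dimension of kernel regression (Zhang, 2005) under $\nu$.

**Theorem 4.1.** Let $\delta\in(0,1)$, let Assumptions 4.1 and 4.2 hold, and let $m\ge\operatorname{poly}(n,K,L,1+R,\log(1/\delta))$. With probability at least $1-\delta$ over $W^{(0)}$ and $\mathcal D_n$, Algorithm 1 satisfies
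$$\operatorname{SubOpt}_\pi(\hat\pi)\le C\inf_{\tau\ge\kappa\ell/n}\left\{S\sqrt\tau+R\sqrt{\frac{\kappa\,\ell\,d_\pi(\tau)}{n}}\right\}+C\sqrt\kappa\,\epsilon ,$$
where $\ell=\log(7nK/\delta)$ and $C$ is an absolute constant.

To compare this with earlier bounds, let $H$ be the Gram matrix of $(\Theta^{(L)}+\Sigma^{(L)})/2$ on all $nK$ observed inputs. Put $\Gamma_\lambda=\log\det(I+H/\lambda)$. The effective dimension of Nguyen-Tang et al. (2022) is $\tilde d=\Gamma_\lambda/\log(1+nK/\lambda)$.

**Corollary 4.1.** In Theorem 4.1, let $\epsilon=0$. Each of the following holds with probability at least $1-2\delta$.

(a) For any fixed $\lambda\ge1$,
$$\operatorname{SubOpt}_\pi(\hat\pi)\le C\sqrt{\frac{\kappa}{n}\Big(S^2(\lambda+\ell)+R^2\ell\,(\Gamma_\lambda+\ell)\Big)}.$$

(b) In every dimension $d$,
$$\operatorname{SubOpt}_\pi(\hat\pi)\le C\sqrt{SR}\,\Big(\frac{\kappa\ell}{n}\Big)^{1/4}+CS\sqrt{\frac{\kappa\ell}{n}}.$$

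(c) Let $s\ge0$. Suppose that, for each $\alpha\in(0,1]$, at most $C_0\alpha^{-s}$ spherical caps of angular radius $\alpha$ cover the support of $\nu$. Then
$$\operatorname{SubOpt}_\pi(\hat\pi)\le CS\left(\frac{(C_0+2L)R^2\kappa\ell}{S^2n}\right)^{\frac{s+1}{4s+2}}+CS\sqrt{\frac{\kappa\ell}{n}}.$$

The leading terms of (b) and (c) have the optimal dependence on $n,\kappa,S,R$, up to logarithms.

**Theorem 4.2.** Let $K=2$, $\kappa\ge2$, $S\ge1$ and $R>0$. In each case below, every algorithm has an instance on which the stated bound holds. The instance has independent data and satisfies Assumptions 4.1 and 4.2, with $\epsilon=0$ and an optimal target.

(a) If $d\ge2\lceil (S/R)\sqrt{n/\kappa}\,\rceil$, then
$$\mathbb E\operatorname{SubOpt}(\hat\pi)\ge c_L\min\big\{1,\sqrt{SR}\,(\kappa/n)^{1/4}\big\}.$$

(b) If $s\in[d-1]$, then all inputs can be taken on an $s$-dimensional great sphere, and
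$$\mathbb E\operatorname{SubOpt}(\hat\pi)\ge c_{s,L}\min\Big\{1,\ S\Big(\frac{R^2\kappa}{S^2n}\Big)^{\frac{s+1}{4s+2}}\Big\}.$$

We make three remarks. *First*, for fixed $S,R,\lambda$, Corollary 4.1(a) replaces $\kappa$ by $\sqrt\kappa$ in the bound stated for NeuraLCB. It also removes the condition $H\succeq\lambda_0I$, and the width no longer depends on $\lambda_0$. In particular, contexts may repeat.

*Second*, Theorem 4.1 is stronger than any bound of the form $\sqrt{\kappa(\lambda+\Gamma_\lambda)/n}$, which is the form given by policy-level pessimism over a confidence ellipsoid. Fix $S,R,L,d$, and suppose that the input of some action is uniform on the sphere. The eigenvalues of $k$ under the uniform law are of order $j^{-d/(d-1)}$ (Bietti & Bach, 2021). Lemma D.2, applied to the policy that always takes this action, gives $\mathbb E\Gamma_\lambda\ge c_{d,L}(n/\lambda)^{1-1/d}$ for $1\le\lambda\le n$. Even with the best $\lambda$, the comparison is therefore, up to logarithms,
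$$\sqrt\kappa\;n^{-\frac{d}{4d-2}}\qquad\text{against our}\qquad(\kappa/n)^{\frac{s+1}{4s+2}}.$$
One can always take $s=d-1$, and the sample size needed for a given accuracy then scales as $\kappa$ rather than $\kappa^{2-1/d}$. If $s<d-1$, the exponent of $n$ improves too. For example, if the inputs of the optimal actions lie on a curve of bounded length, our rate is $(\kappa/n)^{1/3}$, whatever the other inputs are.

*Third*, a condition such as Assumption 4.2 is unavoidable. Theorem 4.1 of Nguyen-Tang et al. (2022) assumes coverage, $H\succeq\lambda_0I$, and unit inputs with two equal halves. For every $[0,1]$-valued reward, it then asserts the bound $\kappa\sqrt{(\Gamma_\lambda+2)/n}+O\big((\kappa+\sqrt{\log(n/\delta)})/\sqrt n\big)$ with probability $1-\delta$.

**Proposition 4.1.** For every $n\ge2$ and every algorithm, there is an instance with $d=4$, $K=\kappa=2$ and $R=1$ that has the following properties. The hypotheses just listed hold with probability at least $1-1/n$. For all $\lambda\ge1$, $\Gamma_\lambda\le C_L\sqrt n\log n$. Nevertheless, $\mathbb E\operatorname{SubOpt}(\hat\pi)\ge1/8$.

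On these instances the asserted bound, with $\delta=1/n$, tends to zero, so it cannot hold as stated. The gap is at step (d) in the proof of their Lemma A.1. A confidence set of radius $\beta$ in the norm $\|\cdot\|_\Lambda$ gives the width $\beta\|\nabla f\|_{\Lambda^{-1}}$, whereas that step uses $\beta\|\nabla f\|_{\Lambda^{-1}}/\sqrt m$.

Table 1 summarizes the comparison.

**Table 1.** Bounds specialized to bandits. Logarithms, depth, norm bounds and noise levels are suppressed. $\mathcal F$ and $\Pi$ are a reward class and a policy class.

| Work | Model | Optimization | Sub-optimality | Data |
|---|---|---|---|---|
| Rashidinejad et al. (2021) | Tabular | Closed form | $\sqrt{\kappa\lvert\mathcal X\rvert/n}$ | Independent |
| Nguyen-Tang et al. (2022) | Wide ReLU | SGD | $\kappa\sqrt{\tilde d/n}$ (claimed) | Adaptive |
| Nguyen-Tang & Arora (2023a) | Two-layer ReLU | Gradient descent | $\kappa\tilde d/\sqrt n$ | Adaptive |
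| Nguyen-Tang & Arora (2023b) | General | Oracle | $\sqrt{\kappa\log(\lvert\mathcal F\rvert\lvert\Pi\rvert)/n}$ | Adaptive |
| **Theorem 4.1** | Wide ReLU | SGD | $\inf_\tau\sqrt{\tau+\kappa d_\pi(\tau)/n}$ | Adaptive |

## 5 Related Work

**OPL with function approximation.** Pointwise pessimism is analyzed by Jin et al. (2021) and Rashidinejad et al. (2021). Zanette et al. (2021) and Xie et al. (2021) obtain sharper bounds by being pessimistic about the value of a whole policy. Li et al. (2022) compare confidence sets for linear bandits with a fixed design. We apply the first kind of pessimism to the noise and the second to the bias.

Nguyen-Tang & Arora (2023b; 2024) allow general classes, Markov decision processes and weaker notions of coverage than ours, but their bounds depend on the size of the entire class. Among recent results, Amortila et al. (2026) discuss dimension-free evaluation of one fixed policy from non-adaptive data, and Zhao et al. (2026) obtain fast rates for a KL-regularized objective. The form of our bound parallels that of Ma et al. (2023) for kernel regression under covariate shift. That problem has independent data and no choice of action.

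**Adaptive data.** Predictable weights are the basis of decorrelation and online debiasing (Deshpande et al., 2018; Khamaru et al., 2021). Deshpande et al. (2018, Section 2.2) already observe that such weights come from SGD in reverse order, and Jain et al. (2021) use reverse replay for system identification. We take this idea from them. Our addition is Lemma A.3, which bounds the weights of the *averaged* iterate by the covariance of any covered policy, with no dimension factor or eigenvalue condition.

**Neural networks.** We use two published facts about wide networks, due to Arora et al. (2019) and Cao & Gu (2019). Deb et al. (2023) show that known regret bounds for online neural bandits can be linear once the norm of the reward is accounted for. Proposition 4.1 is in a similar spirit. Like NeuraLCB, our algorithm returns a mixture of policies, which we analyze by online-to-batch conversion (Cesa-Bianchi et al., 2004).

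## 6 Conclusion

Under single-policy coverage, neural OPL from $n$ adaptively logged samples attains the regression rate for $n/\kappa$ independent samples of the target policy. The resulting dimension-free and intrinsic-dimension rates are minimax optimal up to logarithms.

The analysis is confined to the NTK regime, and we have not optimized the required width or run experiments. The algorithm needs valid values of $S$, $\epsilon$ and $R$. We do not claim that the misspecification term $\sqrt\kappa\,\epsilon$ is optimal.

## A Proof of Theorem 4.1

Let $\delta_0=\delta/7$, so that $\ell=\log(nK/\delta_0)\ge1$. Note that $\kappa\ge1$, that $|\mathcal G|\le n$, and that $\eta\le1/\ell\le1$ for all $\eta\in\mathcal G$. Let $\mathcal F_t$ be generated by $W^{(0)}$ and $\mathcal D_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put
$$N=T/\kappa,\qquad \Sigma_\pi=\mathbb E_{u\sim\nu}[\phi(u)\phi(u)^\top],\qquad r=(r_t)_{t\le T},\qquad \xi=(\xi_t)_{t\le T}.$$
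Since $x_t$ is independent of $\mathcal F_{t-1}$, Assumption 4.1 gives
$$\mathbb E_{t-1}[\phi_t\phi_t^\top]\succeq\Sigma_\pi/\kappa. \tag{2}$$

For an adapted sequence $X_t\in[0,M]$, each of the following inequalities holds with probability at least $1-\delta_0$:
$$\sum_{t\le T}X_t\le2\sum_{t\le T}\mathbb E_{t-1}X_t+M\ell,\qquad \sum_{t\le T}\mathbb E_{t-1}X_t\le2\sum_{t\le T}X_t+2M\ell. \tag{3}$$
Indeed, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Hence $\exp\big(\sum_t(X_t-2\mathbb E_{t-1}X_t)/M\big)$ and $\exp\big(\sum_t(\frac12\mathbb E_{t-1}X_t-X_t)/M\big)$ have mean at most one, and Markov's inequality applies.

The proof rests on four lemmas. The first reduces the network to a linear model.

**Lemma A.1.** On an event determined by $W^{(0)}$, of probability at least $1-\delta_0$, the following hold.

(a) There is a vector $\theta^*$, determined by $W^{(0)}$, with $\|\theta^*\|\le S$ and the following property. The function $e(u)=h(u)-\langle\theta^*,\phi(u)\rangle$ satisfies $\mathbb E_{x\sim\rho}\max_ae(x_a)^2\le(\epsilon+S/n)^2$.

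(b) For all $\tau\ge1/n$, $\operatorname{tr}\big(\Sigma_\pi(\Sigma_\pi+\tau I)^{-1}\big)\le d_\pi(\tau)+1$.

In addition, with probability at least $1-\delta_0$:

(c) For all $x$ outside a set of $\rho$-measure at most $1/n$, and all $a\in[K]$ and $\eta\in\mathcal G$, we have $|\hat h_\eta(x_a)-\langle w_\eta(x_a),r\rangle|\le1/n$.

The second lemma shows that the penalty covers the noise.

**Lemma A.2.** With probability at least $1-\delta_0$, the following holds for all $x$ outside a set of $\rho$-measure at most $1/n$: for all $a\in[K]$ and $\eta\in\mathcal G$, $|\langle w_\eta(x_a),\xi\rangle|\le b_\eta(x_a)$.

The third is the main estimate. Define $Q_\eta[v]=\eta\|z_\eta[v]\|^2+\|w_\eta[v]\|^2$.

**Lemma A.3.** Fix $\eta\in\mathcal G$, and let $A=N\Sigma_\pi+\eta^{-1}I$.

(a) For every $v$, $Q_\eta[v]\le\eta\|v\|^2$.

(b) Let $\mathsf E_v$ denote integration of $v$ against an $\mathcal F_0$-measurable probability law on the unit ball, with the data held fixed. With probability at least $1-\delta_0$,
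$$\mathsf E_vQ_\eta[v]\le24\,\mathsf E_v\|v\|_{A^{-1}}^2 .$$

From the definition of $\psi_\eta$ and part (a), we obtain
$$\|\psi_\eta[v]\|^2\le(S^2/\eta+U^2)\,Q_\eta[v],\qquad \|\psi_\eta(u)\|\le B. \tag{4}$$
The last lemma controls step 3 of the algorithm.

**Lemma A.4.** Let $\omega^*$ be $\mathcal F_T$-measurable with $\|\omega^*\|\le\sqrt2$. With probability at least $1-\delta_0$,
$$\frac1T\sum_{i=1}^T\mathbb E_{x\sim\rho}\langle\omega_i-\omega^*,\Psi_i(x)\rangle\le8B\sqrt{\ell/T}.$$

*Proof of Theorem 4.1.* The infimum is deterministic, so it suffices to prove the bound for one fixed $\tau\ge\kappa\ell/n$. We may assume $\tau\le1$, since otherwise $S\sqrt\tau>1$.

**A common representation of the bias.** Take $\theta^*$ and $e$ from Lemma A.1(a). Let $\bar g=\langle\theta^*,\phi(\cdot)\rangle$ and $\mathbf e=(e(u_t))_{t\le T}$. Since $|e|\le1+S\le2S$, the first inequality in (3) gives, except with probability $\delta_0$,
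$$\|\mathbf e\|^2\le n(\epsilon+S/n)^2+4S^2\ell\le U^2 .$$
On this event, $\omega^*=(\theta^*/S,\,-\mathbf e/U)$ has norm at most $\sqrt2$. If this event or the event in Lemma A.1(a) fails, set $\omega^*=0$. Thus $\omega^*$ is $\mathcal F_T$-measurable.

We work on the intersection of seven events: this one, the two in Lemma A.1, those in Lemmas A.2 and A.4, and two instances of Lemma A.3(b) specified below. The intersection has probability at least $1-\delta$.

Summing (1) gives $z_\eta[v]=v-\sum_tw_t\phi_t$. As $r_t=\langle\theta^*,\phi_t\rangle+e(u_t)+\xi_t$, it follows that
$$\langle w_\eta(u),r\rangle=\bar g(u)-\langle\omega^*,\psi_\eta(u)\rangle+\langle w_\eta(u),\xi\rangle .$$
By Lemmas A.1(c) and A.2, there is a set $\mathcal B$ of contexts with $\rho(\mathcal B)\le2/n$ such that, for $x\notin\mathcal B$ and all $a,\eta$,
$$\big|\hat h_\eta(x_a)+\langle\omega^*,\psi_\eta(x_a)\rangle-\bar g(x_a)\big|\le b_\eta(x_a)+1/n. \tag{5}$$

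**Pessimism.** Fix $i$ and $x\notin\mathcal B$, and let $(\hat a,\hat\eta)$ be the pair selected in step 3. By (5), its score is at most
$$\bar g(x_{\hat a})+\langle\omega_i-\omega^*,\Psi_i(x)\rangle+1/n.$$
Again by (5), the score of any pair $(a,\eta)$ is at least
$$\bar g(x_a)+\langle\omega_i-\omega^*,\psi_\eta(x_a)\rangle-2b_\eta(x_a)-1/n.$$
Comparing the two and using $h=\bar g+e$ gives
$$\begin{aligned}h(x_a)-h(x_{\hat a})\le{}&2b_\eta(x_a)+\langle\omega^*-\omega_i,\psi_\eta(x_a)\rangle+\langle\omega_i-\omega^*,\Psi_i(x)\rangle\\&+2\max_{a'}|e(x_{a'})|+2/n+(1+8B)\mathbf 1\{x\in\mathcal B\}.\end{aligned}$$
This inequality also holds for $x\in\mathcal B$, because the left side is at most one and each inner product is at least $-4B$.

Now average over $x\sim\rho$, $a\sim\pi(\cdot\mid x)$ and $i\in[T]$. The map $v\mapsto\psi_\eta[v]$ is linear. Hence $\psi_\eta(x_a)$ averages to $\psi_\eta[\bar\phi]$, where $\bar\phi=\mathbb E_\nu\phi(u)$. With Lemma A.4 we obtain, for every $\eta\in\mathcal G$,
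$$\operatorname{SubOpt}_\pi(\hat\pi)\le2\,\mathbb E_\nu b_\eta(u)+4\|\psi_\eta[\bar\phi]\|+8B\sqrt{\ell/T}+2\epsilon+\frac{2S+4+16B}{n}. \tag{6}$$

**Bounding the terms.** Since $\ell\le n\tau/\kappa\le n$, there is a deterministic $\eta\in\mathcal G$ with $n\tau/\kappa\le1/\eta\le2n\tau/\kappa$. For this $\eta$ we have $2\tau\le1/(\eta N)\le4\tau$.

Apply Lemma A.3(b) to the law of $\phi(u)$ under $\nu$. By Lemma A.1(b) and the bound $d_\pi(\tau)\ge1/(1+\tau)\ge1/2$,
$$\mathbb E_\nu\|w_\eta(u)\|^2\le24\operatorname{tr}(\Sigma_\pi A^{-1})\le\frac{24\,(d_\pi(\tau)+1)}{N}\le\frac{72\,d_\pi(\tau)}{N}.$$
Jensen's inequality then gives $\mathbb E_\nu b_\eta(u)\le CR\sqrt{\kappa\ell d_\pi(\tau)/n}$.

Next apply Lemma A.3(b) to the point mass at $\bar\phi$. Since $\bar\phi\bar\phi^\top\preceq\Sigma_\pi\preceq A/N$, we have $\|\bar\phi\|_{A^{-1}}^2\le1/N$. By (4),
$$\|\psi_\eta[\bar\phi]\|^2\le\frac{24\,(S^2/\eta+U^2)}{N}\le24\,(14S^2\tau+4\kappa\epsilon^2).$$

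Finally, $B^2\ell/T=12S^2\ell/n+4\epsilon^2\le12S^2\tau+4\epsilon^2$. The last term of (6) is at most $CB\sqrt{\ell/T}$, because $1\le S\le B$. Substituting these estimates into (6) proves the theorem. ∎

**Remark A.1.** Suppose that the inequalities in Assumption 4.1 hold only on an event $\mathcal E$. From the first round in which one of them fails, modify the log so that it follows $\pi$ with noiseless rewards. The modified process satisfies Assumption 4.1 and agrees with the original on $\mathcal E$. So the probability that $\mathcal E$ occurs and the bound fails is at most $\delta$.

## B Proof of Lemmas in Section A

### B.1 Proof of Lemma A.1

Call an input $u$ *$(M,\zeta)$-regular* if, for all $\|\theta\|\le M$,
$$|F_\theta(u)-\langle\theta,\phi(u)\rangle|\le\zeta\quad\text{and}\quad\|\nabla F_\theta(u)-\phi(u)\|\le\zeta .$$
Let $\hat k(u,u')=\langle\phi(u),\phi(u')\rangle$. The following lemma is proved in Section C.

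**Lemma B.1.** Let $M\ge1$, let $\zeta,\delta'\in(0,1)$, and let $m\ge\operatorname{poly}(L,M,1/\zeta,\log(1/\delta'))$. For fixed inputs $u,u'$, with probability at least $1-\delta'$, the input $u$ is $(M,\zeta)$-regular and $|\hat k(u,u')-k(u,u')|\le\zeta$.

*Proof of Lemma A.1.* Let $\bar\rho$ be the law of $x_a$ when $x\sim\rho$ and $a$ is uniform on $[K]$. Apply Lemma B.1 with $M=1$, $\zeta=1/(6Kn^2)$ and $\delta'=\delta_0\zeta^2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta_0$, the pairs with $|\hat k-k|>\zeta$ have $\bar\rho\otimes\bar\rho$-measure at most $\zeta^2$. Both kernels are bounded by one, so on this event
$$\|\hat k-k\|_{L^2(\bar\rho\otimes\bar\rho)}\le3\zeta. \tag{7}$$

(a) Let $\mathcal K$ and $\hat{\mathcal K}$ be the integral operators of $k$ and $\hat k$ on $L^2(\bar\rho)$. By (7), $\mathcal K\preceq\hat{\mathcal K}+3\zeta I$. The square root is operator monotone, so $\mathcal K^{1/2}\preceq\hat{\mathcal K}^{1/2}+\sqrt{3\zeta}\,I$. By symmetry, $\|\mathcal K^{1/2}-\hat{\mathcal K}^{1/2}\|\le\sqrt{3\zeta}$.

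The map $\Phi:\theta\mapsto\langle\theta,\phi(\cdot)\rangle\in L^2(\bar\rho)$ satisfies $\Phi\Phi^*=\hat{\mathcal K}$. By polar decomposition, $\Phi$ and $\hat{\mathcal K}^{1/2}$ map the balls of radius $S$ in their domains onto the same set. The same is true of the inclusion $\mathcal H\to L^2(\bar\rho)$ and $\mathcal K^{1/2}$.

Thus $g=\mathcal K^{1/2}g_0$ with $\|g_0\|\le S$, and $\hat{\mathcal K}^{1/2}g_0=\Phi\theta^*$ for a minimum-norm $\theta^*$ with $\|\theta^*\|\le S$. Therefore
$$\mathbb E_x\max_a(g-\Phi\theta^*)(x_a)^2\le K\|g-\Phi\theta^*\|_{L^2(\bar\rho)}^2\le3K\zeta S^2\le S^2/n^2 .$$
The triangle inequality gives (a).

(b) Let $\hat\gamma_j$ be the eigenvalues of $\Sigma_\pi$, in decreasing order and padded with zeros. The nonzero $\gamma_j$ and $\hat\gamma_j$ are also the nonzero eigenvalues of the integral operators of $k$ and $\hat k$ on $L^2(\nu)$. Since $\nu\le K\bar\rho$, Weyl's inequality and (7) give $|\gamma_j-\hat\gamma_j|\le3K\zeta$.

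The function $\Xi(y)=y/\tau-y/(y+\tau)$ satisfies $0\le\Xi'(y)\le2y/\tau^2$ for $y\ge0$. Using $\sum_j\hat\gamma_j\le1=\sum_j\gamma_j$, we get
$$\sum_j\frac{\hat\gamma_j}{\hat\gamma_j+\tau}-d_\pi(\tau)\le\sum_j\big(\Xi(\gamma_j)-\Xi(\hat\gamma_j)\big)\le\sum_j\frac{|\gamma_j^2-\hat\gamma_j^2|}{\tau^2}\le\frac{6K\zeta}{\tau^2}\le1 .$$

(c) Let $P_t=I-\eta\phi_t\phi_t^\top$, which is symmetric and has norm at most one. Define the linearized iterates by $\bar\theta_{T+1}=0$ and $\bar\theta_t=P_t\bar\theta_{t+1}+\eta r_t\phi_t$. In (1) we have $z_t=P_ty_t$, so
$$\langle z_{t-1},\bar\theta_t\rangle+\langle v,\bar\theta_t\rangle/T=\langle y_t,\bar\theta_t\rangle=\langle z_t,\bar\theta_{t+1}\rangle+w_tr_t .$$
Summing over $t$ gives
$$\frac1T\sum_{t=1}^T\langle v,\bar\theta_t\rangle=\langle w_\eta[v],r\rangle. \tag{8}$$

Let $\bar r=1+R\sqrt{2\log(6T/\delta_0)}$. Apply Lemma B.1 again, now with $M=2T\bar r$, $\zeta=1/(4nTM)$ and $\delta'=\delta_0/(3nK)$. Each of the following fails with probability at most $\delta_0/3$.

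- All of $|r_1|,\dots,|r_T|$ are at most $\bar r$. This uses the subgaussian tail bound.
- All of $u_1,\dots,u_T$ are regular. This uses the independence of the data from $W^{(0)}$.
- The contexts containing an irregular input have $\rho$-measure at most $1/n$. This uses Markov's inequality.

Assume all three. Then $\|\bar\theta_t\|\le T\bar r$ for every $t$ and $\eta$. If $\|\theta_{t+1}\|\le M$, the regularity of $u_t$ gives
$$\|\theta_t-P_t\theta_{t+1}-\eta r_t\phi_t\|\le\zeta(1+\zeta)+(M+\bar r)\zeta\le3M\zeta .$$
By backward induction, $\|\theta_t-\bar\theta_t\|\le3M\zeta(T+1-t)\le3/(4n)$ and $\|\theta_t\|\le T\bar r+1\le M$.

For regular $u$ we conclude that $|F_{\theta_t}(u)-\langle\bar\theta_t,\phi(u)\rangle|\le\zeta+3/(4n)\le1/n$. Average over $t$ and use (8). ∎

### B.2 Proof of Lemma A.2

We use the scalar case of Abbasi-Yadkori et al. (2011, Theorem 1). Suppose that $w_t$ is predictable, $\xi_t$ is conditionally $R$-subgaussian, and $v_0>0$. Then, with probability at least $1-\delta'$,
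$$\langle w,\xi\rangle^2\le2R^2\big(v_0+\|w\|^2\big)\log\frac{\sqrt{1+\|w\|^2/v_0}}{\delta'} .$$

Fix $x,a,\eta$. By (1), the $t$-th entry of $w_\eta(x_a)$ is determined by $(\mathcal F_{t-1},x_t,a_t)$, so this inequality applies. Take $v_0=1/n$ and $\delta'=\delta_0/(Kn^2)$. Lemma A.3(a) gives $\|w_\eta(x_a)\|\le1$, so the logarithm is at most $\log(Kn^3/\delta_0)\le3\ell$.

By a union bound over at most $Kn$ pairs $(a,\eta)$, a fixed context fails with probability at most $\delta_0/n$. Fubini's theorem and Markov's inequality finish the proof. ∎

### B.3 Proof of Lemma A.3

Since $\eta\|\phi_t\|^2\le1$, the recursion (1) gives
$$\eta\|z_t\|^2=\eta\|y_t\|^2-2w_t^2+\eta\|\phi_t\|^2w_t^2\le\eta\|y_t\|^2-w_t^2 . \tag{9}$$

(a) By (9), $\|z_t\|\le\|y_t\|$, so $\|z_t\|\le t\|v\|/T$ by induction. Summing (9) yields
$$Q_\eta[v]\le\eta\sum_{t=1}^T\big(\|y_t\|^2-\|z_{t-1}\|^2\big)\le\eta\|v\|^2\sum_{t=1}^T\frac{2t-1}{T^2}=\eta\|v\|^2 .$$

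(b) Condition on $\mathcal F_0$. Let $V=\mathsf E_v\|v\|_{A^{-1}}^2$. The claim is trivial if $V=0$, so assume $V>0$. Define
$$X_t=\mathsf E_vw_t^2,\qquad Y_t=\eta\,\mathsf E_v\|y_t\|^2,\qquad G_t=\frac{2\eta}{T}\sum_{j\le t}\mathsf E_v|\langle y_j,v\rangle| .$$
Both $Y_t$ and $G_t$ are $\mathcal F_{t-1}$-measurable, and $G_t$ is nondecreasing.

Expanding $z_{t-1}=y_t-v/T$ gives $\|y_t\|^2\le\|z_{t-1}\|^2+2\langle y_t,v\rangle/T$. Together with (9), this shows by induction that
$$\eta\,\mathsf E_v\|z_t\|^2+\sum_{j\le t}X_j\ \le\ Y_t+\sum_{j<t}X_j\ \le\ G_t . \tag{10}$$
In particular, $\mathsf E_vQ_\eta[v]\le G_T$. Also $X_t\le\eta Y_t\le\eta G_t$, by the definition of $w_t$.

For fixed $v$, the vector $y_j$ is $\mathcal F_{j-1}$-measurable. Hence (2) gives
$$\mathsf E_v\|\eta y_j\|_A^2=N\eta^2\,\mathsf E_v\big[y_j^\top\Sigma_\pi y_j\big]+Y_j\le T\,\mathbb E_{j-1}X_j+Y_j .$$
Now use $|\langle\eta y_j,v\rangle|\le\|\eta y_j\|_A\|v\|_{A^{-1}}$, followed by the Cauchy–Schwarz inequality in $v$ and $j$. Since $Y_j\le G_t$ for $j\le t$, we obtain
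$$G_t^2\le\frac{4V}{T}\sum_{j\le t}\mathsf E_v\|\eta y_j\|_A^2\le4V\Big(\sum_{j\le t}\mathbb E_{j-1}X_j+G_t\Big). \tag{11}$$

Set $q=24V$ and $X_t'=X_t\mathbf 1\{G_t\le q\}$. The indicator is predictable, and $0\le X_t'\le\eta q$. By (10), $\sum_tX_t'\le q$. The second inequality in (3) therefore gives, with probability at least $1-\delta_0$,
$$\sum_{t\le T}\mathbf 1\{G_t\le q\}\,\mathbb E_{t-1}X_t\le2q+2\eta q\ell\le4q .$$

On this event, suppose that $G_T>q$, and let $t$ be the first index with $G_t>q$. Then
$$\sum_{j\le t}\mathbb E_{j-1}X_j\le4q+\eta G_t\le5G_t.$$
By (11), $G_t^2\le24VG_t=qG_t$, a contradiction. Hence $\mathsf E_vQ_\eta[v]\le G_T\le24V$. ∎

### B.4 Proof of Lemma A.4

We use the standard analysis of online gradient descent (Zinkevich, 2003). Let $\iota=1/(B\sqrt T)$ and $Z_i=\langle\omega_i-\omega^*,\Psi_i(x_{T+i})\rangle$. Projection does not increase the distance to $\omega^*$, so (4) gives
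$$\|\omega_{i+1}-\omega^*\|^2\le\|\omega_i-\omega^*\|^2-2\iota Z_i+\iota^2B^2 .$$
Summing, $\sum_iZ_i\le1/\iota+\iota TB^2/2=\frac32B\sqrt T$.

The vectors $\omega_i,\omega^*$ and the function $\Psi_i$ are $\mathcal F_{T+i-1}$-measurable, while $x_{T+i}\sim\rho$ is independent of $\mathcal F_{T+i-1}$. So $\mathbb E_{T+i-1}Z_i$ is the $i$-th summand in the lemma. Since $|Z_i|\le4B$, the Hoeffding–Azuma inequality gives
$$\sum_i(\mathbb E_{T+i-1}Z_i-Z_i)\le8B\sqrt{T\ell/2}$$
with probability at least $1-\delta_0$. Add the two bounds and divide by $T$. ∎

## C Proof of the Lemma in Section B

We restate two published results in our normalization.

**Lemma C.1** (Arora et al., 2019, Theorem 3.1). Let $\zeta'\in(0,1)$ and $m\ge CL^6\zeta'^{-4}\log(L/\delta')$. For fixed inputs $u,u'$, with probability at least $1-\delta'$,
$$|\langle\nabla F_0(u),\nabla F_0(u')\rangle-k(u,u')|\le\zeta'.$$

To translate their statement, note that their network with $L-1$ hidden layers and weights $\sqrt{m/2}\,W$ equals $f_W/\sqrt2$. At initialization, its gradient in those weights is $\sqrt L\,\nabla F_0$.

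**Lemma C.2** (Cao & Gu, 2019, Lemma 4.1). Fix an input $u$ and a radius $\varrho\le cL^{-6}(\log m)^{-3/2}$. With probability at least $1-CL^2\exp(-cm\varrho^{2/3}L)$, the following holds for all $W,W'$ whose layers are within Frobenius distance $\varrho$ of those of $W^{(0)}$:
$$|f_{W'}(u)-f_W(u)-\langle\nabla f_W(u),W'-W\rangle|\le C\varrho^{4/3}L^3\sqrt{m\log m}.$$

Their last layer has variance $1/m$. Multiplying it by $\sqrt2$ is a linear reparametrization and changes only the constant.

*Proof of Lemma B.1.* Let $\zeta'=\zeta/(M+4)$. Apply Lemma C.1 to the pairs $(u,u)$, $(u',u')$ and $(u,u')$, each with failure probability $\delta'/4$. The first two show that $\|\phi-\nabla F_0\|\le\zeta'$ at $u$ and at $u'$. The third then gives $|\hat k(u,u')-k(u,u')|\le4\zeta'\le\zeta$.

Apply Lemma C.2 with $\varrho=2M/\sqrt m$. For polynomially large $m$, with probability at least $1-\delta'/4$, all $\theta,\theta'$ of norm at most $2M$ satisfy
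$$|F_{\theta'}(u)-F_\theta(u)-\langle\nabla F_\theta(u),\theta'-\theta\rangle|\le CM^{4/3}L^3m^{-1/6}\sqrt{\log m}\le\zeta' .$$

Let $\|\theta\|\le M$. The pair $(0,\theta)$ gives $|F_\theta(u)-\langle\theta,\phi(u)\rangle|\le(1+M)\zeta'\le\zeta$. For a unit vector $v$, the pairs $(0,\theta)$, $(0,\theta+v)$ and $(\theta,\theta+v)$ together give $|\langle\nabla F_\theta(u)-\nabla F_0(u),v\rangle|\le3\zeta'$. Hence $\|\nabla F_\theta(u)-\phi(u)\|\le4\zeta'\le\zeta$. ∎

## D Proof of Corollary 4.1

**Lemma D.1.**

(a) If $u$ and $u'$ make an angle $\alpha$, then $\|\varphi(u)-\varphi(u')\|^2\le2L\alpha$.

(b) As kernels, $k(u,u')\succeq c_L\langle u,u'\rangle\arcsin\langle u,u'\rangle$.

(c) The Gram matrix $G$ of $k$ on the $nK$ observed inputs satisfies $G\preceq H\preceq LG$.

*Proof.* (a) Since $\sin y\ge y\cos y$ on $[0,\pi]$, we have $\Sigma^{(l+1)}\ge\Sigma^{(l)}$, and so $\alpha_l\le\alpha$ for all $l$. Also $|\Theta^{(l)}|\le l$ and $1-\cos y\le y$. The recursion gives
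$$l+1-\Theta^{(l+1)}\le\big(l-\Theta^{(l)}\big)+l\alpha/\pi+\alpha .$$
Thus $L-\Theta^{(L)}\le L\alpha+L^2\alpha/(2\pi)\le L^2\alpha$. The claim follows from $\|\varphi(u)-\varphi(u')\|^2=2(1-k(u,u'))$.

(b), (c) Each $\Sigma^{(l)}$ is a covariance kernel, and $1-\alpha_l/\pi=\frac12+\frac1\pi\arcsin\Sigma^{(l)}$. The Taylor coefficients of $\arcsin$ are nonnegative. The Schur product theorem therefore gives
$$\Theta^{(2)}\succeq\tfrac1\pi\Sigma^{(1)}\arcsin\Sigma^{(1)},\qquad\Theta^{(l+1)}\succeq\tfrac12\Theta^{(l)},\qquad\Theta^{(L)}\succeq\Sigma^{(L)}\succeq0 .$$
The first two imply (b). The third implies $\frac L2G\preceq H\preceq LG$, and hence (c). ∎

**Lemma D.2.** For every policy $\pi$ and every $\lambda\ge1$, we have $d_\pi(\lambda/n)\le2\,\mathbb E\Gamma_\lambda$. With probability at least $1-\delta$, we also have $d_\pi(\lambda/n)\le4\Gamma_\lambda+4\log(1/\delta)$.

*Proof.* Draw auxiliary actions $a_t'\sim\pi(\cdot\mid x_t)$. The features $\varphi_t=\varphi(x_{t,a_t'})$ are independent and identically distributed. Let $G'$ be their Gram matrix, and let $\Lambda_t=\lambda I+\sum_{j\le t}\varphi_j\otimes\varphi_j$. Since $G'$ is a principal submatrix of $G$, Lemma D.1(c) gives
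$$\Gamma_\lambda\ge Z:=\log\det(I+G'/\lambda)=\sum_{t=1}^n\log\big(1+\|\varphi_t\|_{\Lambda_{t-1}^{-1}}^2\big).$$

We have $\log(1+y)\ge y/2$ on $[0,1]$. By operator convexity of the inverse, $\mathbb E\Lambda_{t-1}^{-1}\succeq(\lambda I+n\,\mathbb E[\varphi_1\otimes\varphi_1])^{-1}$. Since $\varphi_t$ is independent of $\Lambda_{t-1}$, it follows that $\mathbb EZ\ge d_\pi(\lambda/n)/2$.

Let $Z_{-t}$ be the value of $Z$ with sample $t$ removed. By the determinant lemma,
$$0\le Z-Z_{-t}\le\log\big(1+\|\varphi_t\|^2_{\Lambda_{t-1}^{-1}}\big)\le1,\qquad\text{so}\qquad\sum_t(Z-Z_{-t})\le Z.$$
A function of independent variables with these two properties is self-bounding and satisfies $\Pr(Z\le\mathbb EZ-y)\le\exp(-y^2/(2\mathbb EZ))$ (Boucheron et al., 2013, Theorem 6.12). Hence $Z\ge\mathbb EZ/2-\log(1/\delta)$ with probability at least $1-\delta$. ∎

*Proof of Corollary 4.1.* The function $d_\pi$ is decreasing.

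(a) Take $\tau=\kappa(\lambda+\ell)/n\ge\lambda/n$ and apply Lemma D.2.

(b) Use $d_\pi(\tau)\le1/\tau$ and take $\tau=\kappa\ell/n+(R/S)\sqrt{\kappa\ell/n}$.

(c) Cover the support of $\nu$ by $J\le C_0\alpha^{-s}$ caps of radius $\alpha$. By Lemma D.1(a), the feature of each point in the support lies within squared distance $2L\alpha$ of the span of the features of the $J$ centres. Hence $\sum_{j>J}\gamma_j\le2L\alpha$, and
$$d_\pi(\tau)\le C_0\alpha^{-s}+2L\alpha/\tau.$$
For $\tau\le1$, the choice $\alpha=\tau^{1/(s+1)}$ gives $d_\pi(\tau)\le(C_0+2L)\tau^{-s/(s+1)}$. For $\tau>1$, the same bound follows from $d_\pi(\tau)\le1/\tau$. Now take
$$\tau=\frac{\kappa\ell}{n}+\left(\frac{(C_0+2L)R^2\kappa\ell}{S^2n}\right)^{\frac{s+1}{2s+1}}.\qquad∎$$

## E Proof of Theorem 4.2 and Proposition 4.1

Both results use Assouad's method, on instances similar to the tabular ones of Rashidinejad et al. (2021).

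**Lemma E.1.** Let $2D$ inputs have a $k$-Gram matrix that is at least $\lambda_*I$, with $\lambda_*>0$. Let $\kappa\ge2$ and
$$0<\Delta\le\min\Big\{\tfrac12,\ \tfrac R2\sqrt{\kappa D/n}\Big\}.$$
For every algorithm there is a two-action instance on these inputs, with independent data, such that $\mathbb E\operatorname{SubOpt}(\hat\pi)\ge\Delta/4$. It satisfies Assumption 4.1 for an optimal policy. If $5D\Delta^2\le\lambda_*S^2$, it also satisfies Assumption 4.2 with $\epsilon=0$.

*Proof.* Pair the inputs into $D$ contexts $x^{(1)},\dots,x^{(D)}$, and let $\rho$ be uniform on them. The behaviour policy takes action 1 with probability $1/\kappa$ and action 2 otherwise. Both actions have probability at least $1/\kappa$, so Assumption 4.1 holds. Let the noise be $N(0,R^2)$.

For $\beta\in\{\pm1\}^D$, set $h_\beta(x_1^{(i)})=(1+\beta_i)\Delta$ and $h_\beta(x_2^{(i)})=\Delta$, and set $h_\beta=0$ elsewhere. The minimum-norm interpolant in $\mathcal H$ of these $2D$ values has squared norm at most $5D\Delta^2/\lambda_*$.

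If two sign vectors differ in one coordinate, the laws of the data have Kullback–Leibler divergence
$$\frac{n}{\kappa D}\cdot\frac{(2\Delta)^2}{2R^2}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So, for uniformly random $\beta$, the learned policy takes the wrong action at each context with probability at least $1/4$. A wrong action costs $\Delta$. Hence some $\beta$ has expected sub-optimality at least $\Delta/4$. ∎

**Lemma E.2.** For integers $s,M\ge1$, the sphere $\mathbb S^s$ contains $M^s$ points whose $k$-Gram matrix is at least $(c_{s,L}/M)I$.

*Proof.* For $i\in\{0,\dots,M-1\}^s$, let $y^{(i)}=i/(2M\sqrt s)$ and $u^{(i)}=\big(y^{(i)},\sqrt{1-\|y^{(i)}\|^2}\big)$. Since $\|y^{(i)}\|\le1/2$,
$$0<\langle u^{(i)},u^{(i')}\rangle=1-\tfrac12\|u^{(i)}-u^{(i')}\|^2\le\exp\Big(-\frac{\|i-i'\|^2}{8sM^2}\Big).$$

The matrix with entries $\langle u^{(i)},u^{(i')}\rangle^{2j}$ is positive semidefinite and has unit diagonal. Its off-diagonal row sums are at most
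$$\Big(1+2\sum_{a\ge1}e^{-ja^2/(4sM^2)}\Big)^s-1,$$
which is at most $1/2$ when $j\ge C_sM^2$. For such $j$, the matrix is at least $I/2$.

Now $y\arcsin y=\sum_{j\ge1}q_jy^{2j}$ with $q_j\ge cj^{-3/2}$. By Lemma D.1(b), the least eigenvalue of the $k$-Gram matrix is at least $c_L\sum_{j\ge C_sM^2}j^{-3/2}\ge c_{s,L}/M$. ∎

*Proof of Theorem 4.2.* Let $\chi=S^2n/(R^2\kappa)$. Apply Lemma E.1 with
$$\Delta=\min\Big\{\tfrac12,\ \tfrac S2\sqrt{D/\chi},\ S\sqrt{\lambda_*/(5D)}\Big\}.$$

For (a), take $D=\lceil\sqrt\chi\,\rceil$ and $2D$ orthonormal inputs. Lemma D.1(b) gives $\lambda_*\ge c_L$. If $\chi\ge1$, the last two entries of the minimum are at least $c_LS\chi^{-1/4}$.

For (b), take the points of Lemma E.2 with $M=2\lceil\chi^{1/(2s+1)}\rceil$, and let $D=M^s/2$. If $\chi\ge1$, the last two entries are at least $c_{s,L}S\chi^{-(s+1)/(4s+2)}$.

If $\chi<1$, then $D=1$ in (a) and $M=2$ in (b). Since $S\ge1$, all three entries are then at least $c_L$ or $c_{s,L}$, respectively. ∎

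*Proof of Proposition 4.1.* Take the points of Lemma E.2 with $s=1$ and $M=2n^3$. Embed them in $\mathbb R^4$ by the isometry $u\mapsto(u,u)/\sqrt2$, so that each input has two equal halves. Lemma E.1, with $D=n^3$, $\kappa=2$, $R=1$ and $\Delta=1/2$, gives a $[0,1]$-valued reward for which $\mathbb E\operatorname{SubOpt}(\hat\pi)\ge1/8$.

With probability at least $1-1/n$, no context repeats. In that case Lemmas D.1(c) and E.2 give $H\succeq\lambda_0I$, with the deterministic value $\lambda_0=c_Ln^{-3}$.

All inputs lie on a circle, which is covered by $J$ arcs of angular radius $\pi/J$. By Lemma D.1(a), the eigenvalues of $G$ after the $J$-th sum to at most $4\pi Ln/J$. Every eigenvalue of $G$ is at most $2n$. Since $H\preceq LG$, for all $\lambda\ge1$ we get
$$\Gamma_\lambda\le\log\det(I+LG)\le J\log(1+2nL)+4\pi L^2n/J .$$
Taking $J=\lceil\sqrt n\,\rceil$ completes the proof. ∎
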